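# A fourth-power law for splitting with hidden entry points

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel splitting estimates the probability of crossing $M$ thresholds by restarting trials from the points at which thresholds were reached. When these entry points are irrelevant, the least relative variance for a cost $C$ is of order $M^2/C$. We study a model in which they matter but are hidden: the thresholds are fixed, the dynamics are unknown, and only the success or failure of each trial is observed. The entry point lies on a torus of any dimension and moves by $O(1/M)$ at each level, with an increment density comparable to a Gaussian one. For a generic smooth model, and for $C$ above a model-dependent power of $M$, the local minimax relative mean square error is of order $M^4/C$. An unbiased two-step algorithm attains this order by using trial runs that continue beyond the target. Branching splitting with splitting numbers depending only on the level has relative variance at least $e^{cM}/C$.

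## 1. Introduction

Splitting is a standard way of simulating events that are too rare for direct Monte Carlo. Thresholds $L_1,\dots,L_M$ are placed between the initial state and the event, and several trials are restarted from each point at which a threshold is reached. The target probability is

$$p=\mathbb P(L_M)=\mathbb P(L_1)\,\mathbb P(L_2\mid L_1)\cdots \mathbb P(L_M\mid L_{M-1}).$$

If the factors lie in a compact subinterval of $(0,1)$, then $M$ is of order $\log(1/p)$.

In the unidimensional model the best splitting numbers are explicit [12]. For a cost of $C$ trials they give a relative variance of order $M^2/C$. Lagnoux-Renaudie [13] considered fixed thresholds with unknown transition probabilities, and showed that a learning phase recovers this variance to first order. She left open the multidimensional case, where the chance of reaching $L_{i+1}$ depends on the entry point in $L_i$.

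In that case badly shaped thresholds can make splitting exponentially inefficient [8], and the conditions for efficiency tie the thresholds to the dynamics [4, 5, 14]. The usual remedies reshape the thresholds or sort the particles by their coordinates [1, 11, 17]. Both require access to the state. The algorithm of [13] only copies particles and counts successes. We determine what can be achieved with this information alone.

We use a smooth model in the small-noise scaling, with entry points on a torus. Two assumptions appear, and both are generic. Assumption (N) says that the entry point affects the success probability somewhere along the typical path. Assumption (O) says that distinct entry points have distinct mean futures beyond the target. For large $M$ we prove the following.

1. Under (O), a two-step algorithm is unbiased and has relative variance $O(M^4/C)$ as soon as $C\ge M^\kappa$, where $\kappa$ depends on the model (Theorem 4.1). It needs the thresholds to continue up to $L_{2M}$. It knows neither the dynamics nor the dimension.
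2. Under (N), with a Gaussian reference law for the increments, no algorithm improves on this order at both the given model and a small perturbation of it (Theorem 4.2). This covers biased, interacting and fully sequential algorithms.
3. Under the same hypotheses as in 2, branching splitting with level-dependent splitting numbers has relative variance at least $e^{cM}/C$ (Theorem 4.3).

Thus, for generic models and large budgets, badly shaped thresholds need not cost an exponential factor. Their price is a factor of order exactly $\log^2(1/p)$, whatever the dimension. For analytic models with bounded increments, a polynomial bound holds without (O) and without going beyond the target (Theorem 5.1).

The exponent has a simple origin. Moving an entry point by $1/M$ changes its chance of final success by a constant factor, and detecting such a move takes $M^2$ Bernoulli trials. Our algorithm pays this price for every particle. One might hope to share the observations among related particles, whose entry points are close. The main work is to show that no sharing helps.

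Several ingredients are borrowed. Each phase of the algorithm is a weighted ensemble [1, 11], analysed with the usual martingale [6]. Pilot runs are used to score particles in sequential Monte Carlo [16]. Identifying a state from the statistics of its future is the idea of Takens' theorem [18] and of the transition manifolds of [3]. To our knowledge, neither of the two $M^4$ bounds was known.

Section 2 describes the model and the algorithm, and Section 3 gives three lemmas. The main theorems are in Section 4. Section 5 treats models without (O), and Section 6 lists what remains open. The longer proofs are in the appendices.

## 2. Previous results and general settings

### 2.1. The unidimensional model

Suppose that each trial from $L_{i-1}$ succeeds with probability $P_i$. Branching splitting launches $r_0$ initial trials, and $R_i$ trials from every particle that reaches $L_i$. With $r_i=r_0R_1\cdots R_i$, it estimates $p$ by the number of particles in $L_M$ divided by $r_{M-1}$. Optimizing over real splitting numbers for a mean cost $C$ gives [12, 13]

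$$\frac{\operatorname{var}(\hat P)}{p^2}=\frac1C\Big(\sum_{i=1}^M\sqrt{1/P_i-1}\Big)^2 .$$

### 2.2. Settings

**2.2.1. The model.** Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with distance written $|x-y|$. Let $\nu$ be a probability on $\mathbb R^d$ with all exponential moments, and let $\gamma$ be the standard Gaussian law. A *model* is a smooth function $q$ on $[0,2]\times\mathbb T\times\mathbb R^d$, with each derivative bounded, such that

$$0<a<\inf q\le\sup q<b<1 .$$

Put $t_i=i/M$. A trial from a particle at level $i<2M$ with entry point $x$ draws $Z\sim\nu$ and succeeds with probability $q(t_i,x,Z)$. On success it creates a particle at level $i+1$ with entry point $x+Z/M$. The initial particle is at level $0$, with entry point $x_0$. This is a discrete form of the small-noise scaling, in which both the threshold spacing and the displacement between thresholds are of order $1/M$.

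An *algorithm* repeatedly chooses a particle created so far, launches a trial from it, and is told only whether the trial succeeded. Its choices, stopping time and output may depend on all earlier outcomes and on independent randomness. Its *cost* is the number of trials.

Throughout, $K$, $c$ and $M_0$ are positive constants that may change from line to line. They depend on the model, but not on $M$, $C$ or the parameter $\theta$ introduced below.

The probability of reaching $L_M$ from $x$ at level $i$, without splitting, is

$$h_i(x)=\mathbb E\prod_{k=i}^{M-1}q(t_k,X_k,Z_k),\qquad X_i=x,\quad X_{k+1}=X_k+Z_k/M,$$

where the $Z_k$ are independent with law $\nu$. Thus $p=h_0(x_0)$. Let $Q$ be the sub-Markov kernel of one trial, so that $Qh_{i+1}=h_i$. Let $\mu_i$ be the sub-probability law of an unsplit trajectory that has reached level $i$, so that $\mu_i(h_i)=p$. We have

$$|\log h_i(x)-\log h_i(y)|\le KM|x-y|,\qquad Qh_{i+1}^2\le Kh_i^2. \tag{2.1}$$

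The first bound holds because $\log q$ is Lipschitz. It gives $e^{-K|z|}\le h_{i+1}(x+z/M)/h_{i+1}(x)\le e^{K|z|}$, from which the second follows.

**2.2.2. Assumptions.** The success probability and the mean increment after a success are

$$G(t,x)=\int q(t,x,z)\,\nu(dz),\qquad v(t,x)=\frac1{G(t,x)}\int z\,q(t,x,z)\,\nu(dz).$$

Let $\varphi_{t,s}$ be the flow of $\dot x=v(s,x)$ from time $t$ to time $s$.

**(N)** $\nabla_xG(t,\varphi_{0,t}x_0)\ne0$ for some $t\in[0,1]$.

**(O)** There is $c>0$ such that $\sup_{1\le s\le2}|G(s,\varphi_{1,s}x)-G(s,\varphi_{1,s}y)|\ge c|x-y|$ for all $x,y$.

For example, $q=\frac12+\frac1{4d}\sum_{j=1}^d\sin(x_j+2\pi jt)$ with $\nu=\gamma$ satisfies both.

**Proposition 2.1.** *For given $\nu$ and $x_0$, the models satisfying (N) and (O) form an open and dense set for uniform convergence of $q$ and of each of its derivatives.*

*Proof.* Assumption (N) is clearly open. A small change of $q$ changes the map $x\mapsto G(\cdot,\varphi_{1,\cdot}x)\in C[1,2]$ by a map with small Lipschitz constant, so (O) is open too.

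Replacing $q$ by $qG'/G$ changes $G$ into $G'$ and leaves the flow unchanged. This makes (N) dense. For (O), take smooth functions $\omega_1,\dots,\omega_{2d+1}$ on $[0,2]$ that are orthonormal in $L^2[1,2]$, and set

$$\Psi_j(x)=\int_1^2\omega_j(s)\,G(s,\varphi_{1,s}x)\,ds.$$

By Whitney's theorem, embeddings of $\mathbb T$ are dense among smooth maps into $\mathbb R^{2d+1}$ [10]. Choose a small $\eta$ such that $\Psi+\eta$ is an embedding, and take $G'(s,y)=G(s,y)+\sum_j\omega_j(s)\eta_j(\varphi_{s,1}y)$. The map $\Psi$ of the new model is $\Psi+\eta$. It is bi-Lipschitz, which gives (O). ∎

**2.2.3. The two-step algorithm.** A *probe* of a particle repeats trials from it until one succeeds, and continues in the same way from the new particle, up to level $2M$. Let $B_k$ be the indicator that its first trial at level $k$ succeeds, and put

$$S(\tau)=\sum_{k:\,1\le t_k<\tau}B_k .$$

Fix a power of two $J$. To *label* a particle, run $M$ independent probes, let $\bar S$ be the average of their counts, and set

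$$\ell=\big(\lfloor\bar S(1+j/J)\rfloor\big)_{j=1,\dots,J}.$$

The probes are then discarded. There are $W=(M+1)^J$ possible labels, and the mean cost of one label is at most $\Lambda=2M^2/a$.

Given positive integers $N$ and $n_i(\ell)$, a *run* starts with $N$ copies of the initial particle, each of weight $1/N$. At each level $i<M$ it does the following.

- Label all the particles.
- For each label $\ell$ present, draw $n_i(\ell)$ particles carrying it, independently and in proportion to their weights.
- Launch one trial from each draw. Give each new particle the total weight of the class $\ell$ divided by $n_i(\ell)$.

*Phase 1.* Make a run with $n_i(\ell)=\lceil N/W\rceil$. Let $\hat\pi_i(\ell)$ be the fraction of the weight at level $M$ carried by particles whose ancestor at level $i$ had label $\ell$. If no particle reaches $L_M$, put $\hat\pi_i(\ell)=1/W$.

*Phase 2.* Make a fresh run with $n_i(\ell)=\lceil N(\hat\pi_i(\ell)+1/W)\rceil$. The estimator $\hat P$ is its total weight at level $M$.

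## 3. Mathematical tools

The first lemma says that the label determines $h_i$ up to a factor of order one. The algorithm does not need to know the numbers $H_i(\ell)$.

**Lemma 3.1.** *Under (O) there is $J_0$ such that, for every power of two $J\ge J_0$, there are positive numbers $H_i(\ell)$ with the following property. The label $\ell$ of a particle at level $i<M$ with entry point $x$ satisfies*

$$\mathbb E\left[\Big(\frac{H_i(\ell)}{h_i(x)}\Big)^2+\Big(\frac{h_i(x)}{H_i(\ell)}\Big)^2\right]\le K, \tag{L}$$

*where $K$ does not depend on $J$, $i$ or $x$.*

*Proof.* See Appendix A.

For the lower bounds we take $\nu=\gamma$ and perturb the fourth moments of the increments. Define $\psi$ by $\psi(y)\gamma(dy)=\Delta^2g(y)\,dy$, where $g$ is the density of $\mathcal N(0,I/2)$ and $\Delta$ is the Laplacian. Then $\psi$ is a polynomial times $e^{-|y|^2/2}$, and it is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most three.

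For independent $Y,Y'\sim\gamma$, put $\chi(z)=\mathbb E[\psi(Y)\mid (Y+Y')/\sqrt2=z]$. This function and its derivatives are bounded, and

$$\int\chi(z)e^{\lambda\cdot z}\gamma(dz)=\tfrac14|\lambda|^4e^{3|\lambda|^2/8}. \tag{3.1}$$

Set

$$q_\theta(t,x,z)=q(t,x,z)+a\theta\chi(z),\qquad 0\le\theta\le\theta_0 .$$

Here $\theta_0$ is small enough that $\theta_0|\psi|\le\frac12$ and each $q_\theta$ is a model. By (3.1), all these models have the same $G$ and $v$, so (N) and (O) are unaffected.

Let $p_\theta$ be the target probability for $q_\theta$. Let $\mathbb E^*$ denote expectation for an unsplit trajectory conditioned to reach $L_M$, and put

$$\lambda_i=\frac1M\sum_{k=i}^{M-1}\nabla_x\log q_\theta(t_k,X_k,Z_k).$$

Then $|\lambda_i|\le K$, and Taylor's formula gives

$$\prod_{k=i}^{M-1}\frac{q_\theta(t_k,X_k+y,Z_k)}{q_\theta(t_k,X_k,Z_k)}=\exp\{M\lambda_i\cdot y+O(M|y|^2)\}. \tag{3.2}$$

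**Lemma 3.2.** *Assume $\nu=\gamma$ and (N). For $M\ge M_0$ and $0\le\theta\le\theta_0$,*

$$\bar\lambda:=\frac1M\sum_{i=1}^M\mathbb E^*|\lambda_i|\ge c,\qquad \frac{d}{d\theta}\log p_\theta\ge cM .$$

*Proof.* See Appendix B.

The last lemma is a logarithmic Sobolev inequality in which the gradient is averaged over everything that has not been measured. The use of Jensen's inequality in its proof follows Lehec [15].

**Lemma 3.3.** *Let $\Xi$ be a standard Gaussian vector under $\mathbb P$. Let $d\mathbb P'=f(\Xi)\,d\mathbb P$, where $f$ is smooth and $\log f$ and $\nabla f$ are bounded. Let $D=(\langle g_1,\Xi\rangle,\dots,\langle g_T,\Xi\rangle)$, where the $g_n$ are linearly independent and each is a measurable function of the preceding entries of $D$. Then the relative entropy of the laws of $D$ satisfies*

$$\mathrm{KL}(\mathbb P'_D\,\|\,\mathbb P_D)\le\tfrac12\,\mathbb E'\big|\mathbb E'[\nabla\log f(\Xi)\mid D]\big|^2 .$$

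*Proof.* By Gram–Schmidt we may take the $g_n$ orthonormal. Put $\xi_n=\langle g_n,\Xi\rangle$ and $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$. Under $\mathbb P$, given $\mathcal F_n$, the vector $\Xi$ is $\sum_{k\le n}\xi_kg_k$ plus a standard Gaussian vector in the orthogonal complement of $g_1,\dots,g_n$.

Under $\mathbb P'$, given $\mathcal F_{n-1}$, the density of $\xi_n$ with respect to $\mathcal N(0,1)$ is therefore $\mathbb E[f\mid\mathcal F_n]/\mathbb E[f\mid\mathcal F_{n-1}]$. Its logarithmic derivative in $\xi_n$ is $\langle g_n,V_n\rangle$, where $V_n=\mathbb E'[\nabla\log f\mid\mathcal F_n]$.

Gross's inequality [9] bounds the relative entropy with respect to $\mathcal N(0,1)$ by half the mean square of this derivative. The chain rule and Jensen's inequality then give

$$\mathrm{KL}\le\tfrac12\sum_n\mathbb E'\langle g_n,V_n\rangle^2\le\tfrac12\,\mathbb E'\sum_n\langle g_n,V_T\rangle^2\le\tfrac12\,\mathbb E'|V_T|^2 .\qquad∎$$

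## 4. An algorithm of optimal order

### 4.1. Cost and variance

**Proposition 4.1.** *Consider any labelling rule that takes at most $W$ values, has mean cost at most $\Lambda$, uses fresh randomness for each particle, and satisfies (L). If $N\ge MW^4$, the two-step algorithm has mean cost at most $6MN(1+\Lambda)$, and*

$$\mathbb E\hat P=p,\qquad\operatorname{var}(\hat P)\le Kp^2\,\frac MN .$$

*Proof.* See Appendix C.

Given a budget $C$, take $N=\lfloor aC/(18M^3)\rfloor$, and let $J$ be the largest power of two with $M(M+1)^{4J}\le N$. These choices use only $M$, $C$ and $a$.

**Theorem 4.1.** *Assume (O). There are $K$ and $\kappa$ such that, for $M\ge2$ and $C\ge M^\kappa$, the two-step algorithm is unbiased, has mean cost at most $C$, and satisfies*

$$\frac{\operatorname{var}(\hat P)}{p^2}\le K\frac{M^4}{C}.$$

*Proof.* For $\kappa$ large enough, $J$ exists and is at least $J_0$. Apply Lemma 3.1 and Proposition 4.1 with $\Lambda=2M^2/a$. ∎

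### 4.2. Optimality among all algorithms

The next proposition is the central estimate. However the trials are organized, each one carries on average $O(M^{-2})$ information about $\theta$.

**Proposition 4.2.** *Let $\nu=\gamma$. For any algorithm that makes at most $n$ trials, the laws $\mathcal L_\theta$ of its output satisfy*

$$\mathrm{KL}(\mathcal L_\theta\,\|\,\mathcal L_0)\le K\theta^2\,\frac n{M^2},\qquad0\le\theta\le\theta_0 .$$

*Proof.* See Appendix D.

**Theorem 4.2.** *Assume $\nu=\gamma$ and (N). There are $c_1,c,M_0>0$ with the following property. Let $M\ge M_0$, $C\ge M^2$ and $\theta_1=c_1M/\sqrt C$. If an algorithm has mean cost at most $C$ under $q_0$ and under $q_{\theta_1}$, then its output $\hat P$ satisfies*

$$\max_{\theta\in\{0,\theta_1\}}\mathbb P_\theta\left(\Big|\log\frac{\hat P}{p_\theta}\Big|\ge c\,\frac{M^2}{\sqrt C}\right)\ge\frac14 .$$

*A nonpositive output counts as an infinite error.*

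*Proof.* Stop the algorithm if it asks for more than $10C$ trials. In either model this changes the output with probability at most $1/10$. By Proposition 4.2 and Pinsker's inequality, we can choose $c_1\le\theta_0$ so that the two laws of the stopped output are within $1/10$ in total variation.

By Lemma 3.2, $\log p_{\theta_1}-\log p_0\ge2\delta$, where $\delta=cM^2/\sqrt C$. Hence the two events $\{|\log(\hat P/p_\theta)|<\delta\}$ are disjoint. Suppose each had probability above $3/4$ in its own model. For the stopped algorithm under $q_0$, their probabilities would then exceed $0.65$ and $0.55$, which is impossible. ∎

**Corollary 4.1.** *Assume $\nu=\gamma$, (N) and (O). There is $\kappa$ such that, for $M\ge M_0$ and $C\ge M^\kappa$,*

$$c\,\frac{M^4}C\le\inf_{\hat P}\ \sup_{0\le\theta\le\theta_0}\mathbb E_\theta\Big(\frac{\hat P}{p_\theta}-1\Big)^2\le K\frac{M^4}C .$$

*The infimum is over all algorithms with mean cost at most $C$ for every $\theta$.*

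*Proof.* The constants in Theorem 4.1 are uniform in $\theta$, since $G$ and $v$ do not change and the derivatives of $q_\theta$ are uniformly bounded. For the lower bound, take $\kappa\ge4$ and $c\le1$ in Theorem 4.2. Then use that $|\log u|\ge\delta$ implies $|u-1|\ge\delta/2$ when $\delta\le1$. ∎

**Remark 4.1.** If entry points can be read, the cells of a grid of mesh $1/M$ are free labels satisfying (L). Proposition 4.1 then gives the order $M^2/C$ for $C$ above a power of $M$. That order is optimal: replacing $q$ by $(1+\theta)q$ multiplies $p$ by $(1+\theta)^M$ and yields relative entropy $O(\theta^2)$ per trial. Hiding the entry points therefore doubles the exponent of $M$.

### 4.3. Splitting numbers that depend only on the level

**Theorem 4.3.** *Assume $\nu=\gamma$ and (N). For $M\ge M_0$ and any positive integers $r_0,R_1,\dots,R_{M-1}$, the estimator of Section 2.1, with mean cost $C$, satisfies $\operatorname{var}(\hat P)\ge p^2e^{cM}/C$.*

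*Proof.* Summing the conditional variances over the levels gives, as in [14],

$$\operatorname{var}(\hat P)=\sum_{i<M}\frac{\mu_i(Qh_{i+1}^2-h_i^2)}{r_i},\qquad C=\sum_{i<M}r_i\,\mu_i(1).$$

By Cauchy–Schwarz, $h_i^2\le b\,Qh_{i+1}^2$. Hence $C\operatorname{var}(\hat P)\ge c\,\mu_i(1)\mu_i(h_i^2)$ for every $i<M$.

By Lemma 3.2 and the bound $|\lambda_i|\le K$, there are a level $i$ with $cM\le i<M$ and a signed coordinate vector $e$ such that $\mathbb P^*(\lambda_i\cdot e\ge c)\ge c$. Let $m(z)$ be the Lebesgue density of the first $i$ increments under $\mu_i$, and put $u=(se,\dots,se)$ with $s>0$.

Shifting the increments by $u$ shifts $X_k$ by $st_ke$. The second derivatives of $\log q$ are bounded, so $m(z+u)m(z-u)\ge m(z)^2e^{-KMs^2}$. Cauchy–Schwarz and (3.2) give

$$\begin{aligned}\sqrt{\mu_i(1)\mu_i(h_i^2)}&\ge\int\sqrt{m(z-u)m(z+u)}\;h_i\big(X_i(z)+st_ie\big)\,dz\\&\ge p\,e^{-KMs^2}\,\mathbb E^*e^{Mst_i\lambda_i\cdot e}\ \ge\ c\,p\,e^{M(cs-Ks^2)} .\end{aligned}$$

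It remains to take $s$ small. ∎

## 5. Models without the observability assumption

Some hypothesis like (O) is needed for smooth models. Take $d=1$, $\nu=\gamma$ and $x_0=0$. Compare $q\equiv\frac14$ with a smooth $q'(x)\in[\frac14,\frac34]$ that equals $\frac14$ for $|x|\le\frac1{20}$ and $\frac34$ for $|x|\ge\frac1{10}$.

Under $q$ the outcomes are independent of the increments, so each entry point is a centred Gaussian variable with variance at most $2/M$. Within $n$ trials, a particle leaves $[-\frac1{20},\frac1{20}]$ with probability at most $2ne^{-M/1600}$. Until that happens the two models can be coupled exactly.

On the other hand, shifting every increment by $2/5$ and applying Jensen's inequality gives

$$\liminf_{M\to\infty} M^{-1}\log(p'/p)\ge\tfrac34\log3-\tfrac2{25}>0 .$$

So no algorithm of subexponential cost is accurate in both models.

Analyticity removes this obstruction. Fix an integer $m$. Label a particle at level $i\le M-m$ by running $M^{2m}$ unsplit trajectories from it, each for at most $m$ levels. For $k=1,\dots,m$, record the integer part of $M^m$ times the fraction that pass $k$ levels. Give all particles at later levels the label zero. These labels never go beyond $L_M$.

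**Theorem 5.1.** *Suppose that $\nu$ has bounded support and that $q$ extends to a real analytic function from $\mathbb R\times\mathbb T\times\mathbb R^d$ to $[a,b]$. There is $m_0$, depending on the model, such that for each $m\ge m_0$ there are $K$ and $\kappa$ with the following property. For $M\ge2$ and $C\ge M^\kappa$, the two-step algorithm with these labels and $N=\lfloor C/(6M(1+mM^{2m}))\rfloor$ is unbiased, has mean cost at most $C$, and satisfies*

$$\operatorname{var}(\hat P)\le Kp^2M^{2m+2}/C .$$

*Proof.* See Appendix E.

## 6. Conclusion

For generic models with a Gaussian reference law, and for large polynomial budgets, success and failure indicators alone give a relative mean square error of order $\log^4(1/p)/C$, and this order is optimal. The learning phase must be applied to classes of particles as well as to levels, since no choice of level-dependent splitting numbers avoids an exponential loss.

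The result identifies an order of magnitude, and our algorithm is not tuned for practical use. In particular, $\kappa$ is large and depends on the model. We do not know whether $O(M^4)$ trials already give a fixed relative accuracy. We also do not know the optimal exponent when trials cannot continue beyond the target. Finally, the theorems concern the discrete model of Section 2.2, and the corresponding statements for the entry points of a diffusion remain to be proved.

## Appendix A. Proof of Lemma 3.1

Fix $\tau\in(1,2]$ and put

$$w_\tau(t,x)=\int_t^2\mathbf 1_{[1,\tau)}(s)\,G(s,\varphi_{t,s}x)\,ds .$$

This function is Lipschitz, and it is smooth on each of the time intervals $[0,1]$, $[1,\tau]$ and $[\tau,2]$. On these intervals it solves $\partial_tw_\tau+v\cdot\nabla w_\tau=-\mathbf 1_{[1,\tau)}G$.

Along a probe started from $x$ at level $i$, let

$$D_k=\mathbf 1_{[1,\tau)}(t_k)B_k+M\big(w_\tau(t_{k+1},X_{k+1})-w_\tau(t_k,X_k)\big).$$

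Then $\sum_kD_k=S(\tau)-Mw_\tau(t_i,x)$ and $|D_k|\le K(1+|Z_k|)$. Given the past, $B_k$ has mean $G(t_k,X_k)$. The increment $Z_k$ has mean $v(t_k,X_k)$ and a density at most $1/a$ with respect to $\nu$. By Taylor's formula, the conditional mean of $D_k$ is $O(1/M)$, except for at most one step, which straddles $\tau$.

Using $e^y\le1+y+y^2e^{|y|}$, we obtain for $|\lambda|\le1$

$$\mathbb E\,e^{\lambda(S(\tau)-Mw_\tau(t_i,x))}\le e^{K|\lambda|+KM\lambda^2}.$$

Averaging $M$ independent probes gives

$$\mathbb E\,e^{\lambda(\bar S(\tau)-Mw_\tau(t_i,x))}\le e^{K|\lambda|+K\lambda^2} \tag{A.1}$$

for $|\lambda|\le M$. The bound also holds for larger $|\lambda|$, because $|\bar S-Mw_\tau|\le M$.

Let $F_i(x)=(w_{1+j/J_0}(t_i,x))_{j\le J_0}$. The function $s\mapsto G(s,\varphi_{1,s}x)-G(s,\varphi_{1,s}y)$ has Lipschitz constant at most $K|x-y|$. Take for $J_0$ a large enough power of two. By (O), this function then has constant sign and modulus at least $c|x-y|/2$ on one of the $J_0$ equal subintervals of $[1,2]$. Since the maps $\varphi_{t,1}$ are uniformly bi-Lipschitz,

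$$|F_i(x)-F_i(y)|\ge c|x-y| .$$

For $J\ge J_0$, the label $\ell$ contains the label $\ell^\circ$ corresponding to $J_0$ as a subvector. Let $y$ minimize $|MF_i(y)-\ell^\circ|$, and put $H_i(\ell)=h_i(y)$. By (2.1),

$$\Big|\log\frac{H_i(\ell)}{h_i(x)}\Big|\le KM|F_i(x)-F_i(y)|\le2K|MF_i(x)-\ell^\circ| .$$

Now (A.1) and Hölder's inequality over the $J_0$ coordinates give (L). ∎

## Appendix B. Proof of Lemma 3.2

Fix $k$, and let $\lambda^\circ$ be the value of $\lambda_{k+1}$ when $Z_k$ is replaced by $0$. Then $|\lambda^\circ-\lambda_{k+1}|\le K|Z_k|/M$. Under $\mathbb P^*$, given all the other increments, $Z_k$ has a density with respect to $\gamma$ proportional to $q_\theta(t_k,X_k,z)e^{\eta(z)}$, where

$$|\eta(z)|\le K|z|,\qquad|\eta(z)-\lambda^\circ\cdot z|\le K|z|^2/M. \tag{B.1}$$

These bounds follow from the Lipschitz property of $\log q_\theta$ and from (3.2). In particular, the normalizing constant lies in $[c,K]$, and $\mathbb E^*|Z_k|^2\le K$.

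Let $|f(t,x,z)|\le K(1+|z|)$, and put $\bar f=G^{-1}\int fq_\theta\,d\gamma$. By (B.1), the conditional mean of $f(t_k,X_k,Z_k)$ differs from $\bar f(t_k,X_k)$ by at most $K(|\lambda^\circ|+1/M)$. Condition further on the past alone, and apply Doob's inequality to the martingale part of the sum. This gives

$$\mathbb E^*\max_{n\le M}\Big|\frac1M\sum_{k<n}\big(f(t_k,X_k,Z_k)-\bar f(t_k,X_k)\big)\Big|\le K\epsilon,\qquad\epsilon:=\bar\lambda+M^{-1/2}.$$

First take $f=z$, so that $\bar f=v$. Gronwall's lemma gives $\mathbb E^*\max_k|X_k-\varphi_{0,t_k}x_0|\le K\epsilon$. Next take $f=\nabla_x\log q_\theta$, so that $\bar f=\nabla_x\log G$. We get

$$\mathbb E^*|\lambda_i-I(t_i)|\le K\epsilon,\qquad I(t):=\int_t^1\nabla_x\log G(s,\varphi_{0,s}x_0)\,ds .$$

Averaging over $i$ yields $\int_0^1|I(t)|\,dt\le K\epsilon$. The left side is positive by (N), and it depends on neither $M$ nor $\theta$. This proves the first claim.

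For the second claim, write

$$\frac d{d\theta}\log p_\theta=\sum_{k<M}\mathbb E^*\frac{a\chi(Z_k)}{q_\theta(t_k,X_k,Z_k)} .$$

Given the other increments, the $k$th term has conditional mean

$$\frac{a\int\chi e^\eta\,d\gamma}{\int q_\theta e^\eta\,d\gamma}\ge c|\lambda^\circ|^4-\frac KM,$$

by (3.1) and (B.1). By Jensen's inequality the sum is at least $cM(\bar\lambda-K/M)^4-K$. This is at least $cM$ for large $M$. ∎

## Appendix C. Proof of Proposition 4.1

At each level, a run launches at most $2N+W\le3N$ trials and labels at most $3N$ particles. This gives the cost bound.

Consider a run with fixed $n_i(\ell)\ge N/W$. Extend $\mu_i$ and $Q$ to ancestral lines with their labels, using a constant label at level $M$. Let $\hat\mu_i$ be the weighted empirical measure of the labelled lines at level $i$.

Call a function $f$ of a line of level $j$ *dominated* if the mean of $f^2$ over the last label is at most $Kh_j^2$. Put $f_i=Q^{j-i}f$. For $i<j$ we have $|f_i|\le Kh_i$ and, by (2.1), $Qf_{i+1}^2\le Kh_i^2$.

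The sequence $\hat\mu_i(f_i)$ is a martingale with mean $\mu_j(f)$. In particular, every run is unbiased. The initial variance is at most $Kp^2/N$. The draws are conditionally independent, so step $i$ has conditional variance at most

$$K\sum_\ell\frac{\hat\mu_i(\mathbf 1_\ell)\,\hat\mu_i(\mathbf 1_\ell h_i^2)}{n_i(\ell)} .$$

Put $A_{i\ell}=\hat\mu_i(\mathbf 1_\ell H_i)$ and $B_{i\ell}=\hat\mu_i(\mathbf 1_\ell h_i^2/H_i)$. Since $H_i$ is constant on each class,

$$\operatorname{var}\hat\mu_j(f)\le K\Big(\frac{p^2}N+\sum_{i<j}\sum_\ell\frac{\mathbb E[A_{i\ell}B_{i\ell}]}{n_i(\ell)}\Big). \tag{C.1}$$

**A first bound.** By (L), the functions $H_i$ and $h_i^2/H_i$ are dominated, and their $\mu_i$-means are at most $Kp$. Let $u_i=p^{-2}\,\mathbb E[\hat\mu_i(H_i)\,\hat\mu_i(h_i^2/H_i)]$, so that $\sum_\ell\mathbb E[A_{i\ell}B_{i\ell}]\le p^2u_i$. Bounding the covariance in $u_j$ by (C.1) gives

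$$u_j\le K+K\frac WN\sum_{i<j}u_i .$$

Since $N\ge MW$, we obtain $u_j\le K$. Hence every dominated $f$ satisfies

$$\operatorname{var}\hat\mu_j(f)\le Kp^2MW/N. \tag{C.2}$$

**A refined bound.** Put

$$\pi_i(\ell)=\frac{\mu_i(\mathbf 1_\ell h_i)}p,\qquad m_i(\ell)=\frac1p\,\mu_i\Big(\mathbf 1_\ell h_i\Big[\frac{H_i^2}{h_i^2}+\frac{h_i^2}{H_i^2}\Big]\Big).$$

By (L), $\sum_\ell m_i(\ell)\le K$. By Cauchy–Schwarz, both $\mathbb EA_{i\ell}$ and $\mathbb EB_{i\ell}$ are at most $p\sqrt{\pi_i(\ell)m_i(\ell)}$. Their covariance is bounded by (C.2). So (C.1) with $f=1$ at level $M$ gives

$$\frac{\operatorname{var}\hat\mu_M(1)}{p^2}\le K\Big(\frac1N+\sum_{i<M}\sum_\ell\frac{\pi_i(\ell)m_i(\ell)}{n_i(\ell)}+\frac{M^2W^3}{N^2}\Big). \tag{C.3}$$

**The learning phase.** Suppose that $\pi_i(\ell)>1/W$. In Phase 1, apply (C.2) at level $M$ to the constant $1$ and to the indicator that the label at level $i$ was $\ell$. Their means are $p$ and $p\pi_i(\ell)$. By Chebyshev's inequality, $\hat\pi_i(\ell)\ge\pi_i(\ell)/4$ outside an event of probability at most $KMW^3/N$. Therefore

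$$\mathbb E\frac{\pi_i(\ell)}{\hat\pi_i(\ell)+1/W}\le4+\frac{KMW^4}N\le K .$$

This bound is trivial when $\pi_i(\ell)\le1/W$.

Given Phase 1, the estimator $\hat P$ has mean $p$ and satisfies (C.3). Taking expectations gives $\operatorname{var}(\hat P)\le Kp^2M/N$. ∎

## Appendix D. Proof of Proposition 4.2

We first simulate the trials from noisy Gaussian measurements of the entry points. We then bound the information in these measurements by a quantity attached to the genealogical tree, and control that quantity for every tree.

**Step 1: a representation of $q$.** We construct a random pair $(\sigma,\tilde q)$, with $\sigma>0$, $\mathbb E\sigma^{-2}<\infty$ and $a\le\tilde q\le b$, such that

$$\mathbb E\,\tilde q(t,x+\sigma\zeta,z)=q(t,x,z), \tag{D.1}$$

where $\zeta\sim\gamma$ is independent of the pair.

Write $q=\sum_{k\in\mathbb Z^d}\hat q_k(t,z)e_k(x)$ in the Fourier basis. Smoothness gives $|\hat q_k|\le A_k:=K(1+|k|)^{-d-3}$. For $R\ge1$, put $A=\sum_{|k|>R}A_k$. Draw $k^*$ from $\{|k|>R\}$ with probabilities $A_k/A$. For $s>0$, set $\sigma=s/|k^*|$ and

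$$\tilde q(t,y,z)=\sum_{|k|\le R}e^{\sigma^2|k|^2/2}\,\hat q_ke_k(y)+\frac A{A_{k^*}}\,e^{s^2/2}\operatorname{Re}\big(\hat q_{k^*}e_{k^*}(y)\big).$$

Averaging over $\zeta$ and then over $k^*$ gives (D.1). We have $\mathbb E\sigma^{-2}<\infty$ because $\sum A_k|k|^2<\infty$. Finally,

$$\sup|\tilde q-q|\le(e^{s^2/2}-1)\sum_kA_k+(1+e^{s^2/2})A .$$

So $a\le\tilde q\le b$ when $s$ is small and $R$ is large.

**Step 2: a richer experiment.** We may assume that exactly $n$ trials are made. Attach to each trial $e\in\{1,\dots,n\}$ independent variables

$$(\sigma_e,\tilde q_e),\qquad Y_e\sim(1+\theta\psi)\gamma,\qquad Y'_e\sim\gamma,\qquad\zeta_e\sim\gamma,$$

together with a uniform variable. If the trial starts at level $i$ from $x$, lifted to $\mathbb R^d$, record $O_e=x+\sigma_e\zeta_e$. Then use the uniform variable to select one of three outcomes.

- With probability $a$, a *hidden success*, with increment $(Y_e+Y_e')/\sqrt2$.
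- According to the sub-probability $(\tilde q_e(t_i,O_e,z)-a)\gamma(dz)$, an *open success*, with increment $z$.
- Otherwise, a failure.

A hidden increment has law $(1+\theta\chi)\gamma$. By (D.1), the successful increments therefore have sub-probability law $q_\theta\gamma$, as required.

Condition on the randomness of the algorithm, the pairs $(\sigma_e,\tilde q_e)$ and the uniform variables. Their law does not depend on $\theta$. The outcomes, the open increments and the output are now functions of $D=(O_1,\dots,O_n)$.

Up to a term determined by the earlier records, $O_e$ equals

$$\frac1{\sqrt2M}\sum_f(Y_f+Y_f')+\sigma_e\zeta_e, \tag{D.2}$$

where $f$ runs over the hidden successes on the ancestral line of the starting particle. So $D$ consists of adaptively chosen linear forms in $(Y,Y',\zeta)$. They are linearly independent, since each contains a new noise coordinate. Lemma 3.3 gives

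$$\mathrm{KL}\le\frac{\theta^2}2\sum_eT_e,\qquad T_e:=\mathbb E_\theta\left|\mathbb E_\theta\Big[\frac{\nabla\psi(Y_e)}{1+\theta\psi(Y_e)}\,\Big|\,D\Big]\right|^2. \tag{D.3}$$

**Step 3: one increment.** Fix $e$, and let $\mathcal G$ be generated by $D$ and all $Y_f$ with $f\ne e$. Let $\mathbb P_e$ be obtained from $\mathbb P_\theta$ by giving $Y_e$ the law $\gamma$. Then $d\mathbb P_\theta/d\mathbb P_e=1+\theta\psi(Y_e)\in[\frac12,\frac32]$. Jensen's inequality and Bayes' formula give

$$T_e\le2\,\mathbb E_e\big|\mathbb E_e[\nabla\psi(Y_e)\mid\mathcal G]\big|^2 .$$

Under $\mathbb P_e$, given the other $Y_f$, the vector $(Y_e,Y',\zeta)$ is standard Gaussian. The forms (D.2) act in the same way on each of the $d$ coordinates. Orthonormalizing them shows that, given $\mathcal G$,

$$Y_e\sim\mathcal N\big(m,(1-\rho_e^2)I\big),\qquad m=\sum_{k\le n}\beta_k\xi_k,\qquad\rho_e^2=\sum_{k\le n}\beta_k^2 .$$

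Here the $\xi_k$ are independent with law $\gamma$, and the scalar $\beta_k$ is determined by $\xi_1,\dots,\xi_{k-1}$. Thus $m$ can be written as a Brownian stochastic integral, and the Burkholder–Davis–Gundy inequality gives $\mathbb E_e|m|^4\le K\,\mathbb E_e\rho_e^4$.

Let $u(m,s)=\mathbb E\nabla\psi(m+\sqrt{1-s}\,\zeta)$ for $0\le s\le1$. Its second derivatives in $m$ are bounded, and so is $\partial_su=-\frac12\Delta_mu$. Since $\psi$ is orthogonal to polynomials of degree at most two, Gaussian integration by parts gives $u(0,0)=0$ and $\nabla_mu(0,0)=0$. Hence $|u(m,s)|\le K(|m|^2+s)$, and

$$T_e\le K\,\mathbb E_e\rho_e^4. \tag{D.4}$$

If $e$ is not a hidden success, then $Y_e$ is never measured and $\rho_e=0$.

**Step 4: the tree.** The hidden successes form a forest. The parent of $f$ is the last hidden success on the line of the particle from which $f$ was launched.

Let $w_f$ be the sum of $1/(2M^2\sigma_k^2)$ over the trials $k$ launched from particles whose last hidden step is $f$. Working from the leaves towards the roots, define

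$$\Gamma_f=w_f+\sum_{f'\text{ child of }f}j_{f'},\qquad j_f=\frac{\Gamma_f}{1+\Gamma_f},$$

and put $j_f=0$ for all other trials. These are the effective conductances of a tree of unit resistors with leaks $w_f$. We claim that

$$\rho_e^2\le j_e. \tag{D.5}$$

Work in one coordinate, with the realized forms (D.2) fixed. Suppose that the sum in (D.2) is shifted by $s$ for all particles whose line contains $f$. We show by induction that this shift can be cancelled by a change of $(Y',\zeta)$ of squared norm $j_fs^2$, supported on $f$ and the trials below it.

Change $Y'_f$ so as to reduce the shift to $s'=s/(1+\Gamma_f)$. For each trial $k$ counted in $w_f$, change $\zeta_k$ by $-s'/(\sqrt2M\sigma_k)$. Then apply the induction hypothesis to the children of $f$. The total squared norm is

$$(s-s')^2+\Gamma_fs'^2=j_fs^2 .$$

Taking $f=e$ and $s=1$, we obtain a vector orthogonal to all the measured forms, with $Y_e$-component $1$ and squared norm $1+j_e$. Now $1-\rho_e^2$ is the squared norm of the projection of the unit vector of $Y_e$ onto the orthogonal complement of these forms. Hence $1-\rho_e^2\ge1/(1+j_e)$, which proves (D.5).

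Finally, $j_f^2\le\Gamma_f^2/(1+\Gamma_f)=\Gamma_f-j_f$. When we sum over the forest, the term $j_f$ of every non-root vertex cancels. For every possible history we therefore have

$$\sum_fj_f^2\le\sum_fw_f\le\frac1{2M^2}\sum_{k=1}^n\sigma_k^{-2}. \tag{D.6}$$

Combine (D.3)–(D.6) with $\mathbb E_ej_e^2\le2\,\mathbb E_\theta j_e^2$, and average over the conditioning of Step 2. This bounds the relative entropy of the richer experiment by $K\theta^2n\,\mathbb E[\sigma^{-2}]/M^2$. The output is a function of that experiment, so the same bound holds for it. ∎

## Appendix E. Proof of Theorem 5.1

By Proposition 4.1, it suffices to verify (L). For $i>M-m$ we have $a^m\le h_i\le1$, and we take $H_i=1$. For the other levels, define

$$A_k(t,x,\varepsilon)=\mathbb E\prod_{j<k}q\big(t+j\varepsilon,\ x+\varepsilon(Z_0+\dots+Z_{j-1}),\ Z_j\big).$$

These functions are real analytic, since $\nu$ has bounded support. The probability of passing $k$ levels from $x$ at level $i$ is $A_k(t_i,x,1/M)$. In particular, $h_i(x)=A_{M-i}(t_i,x,1/M)$. Put

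$$D_k(t,x,y,\varepsilon)=A_k(t,x,\varepsilon)-A_k(t,y,\varepsilon).$$

We use two classical facts.

- The ring of germs of real analytic functions along a compact semianalytic set is Noetherian [7]. So there is $m_1$ such that, on $[-1,2]\times\mathbb T^2\times[-1,2]$, all the $D_k$ vanish wherever $D_1,\dots,D_{m_1}$ do.
- By the Łojasiewicz inequality [2], there is $\alpha\in(0,1]$ such that, on $[0,1]\times\mathbb T^2\times[0,1]$, the distance $\delta$ to the common zero set of $D_1,\dots,D_{m_1}$ is at most $K\max_{k\le m_1}|D_k|^\alpha$.

At the point $(t_i,x,y,1/M)$ we claim that $|\log h_i(x)-\log h_i(y)|\le KM^2\delta$. If $\delta>1/M$, this follows from (2.1). Otherwise $D_{M-i}$ vanishes at the nearest common zero. Moreover, $\log A_{M-i}$ is $KM^2$-Lipschitz on the region $t\in[-1,2]$, $|\varepsilon|\le2/M$. The claim follows.

For $m\ge m_0:=\max(m_1,2/\alpha)$ we deduce that

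$$|\log h_i(x)-\log h_i(y)|\le K\big(1+M^m|F_i(x)-F_i(y)|\big),\qquad F_i(x):=\big(A_k(t_i,x,1/M)\big)_{k\le m}.$$

By Hoeffding's inequality, $\ell-M^mF_i(x)$ has exponential moments of every order, bounded uniformly in $M$, $i$ and $x$. Let $y$ minimize $|M^mF_i(y)-\ell|$, and put $H_i(\ell)=h_i(y)$. Then (L) follows as in Appendix A. ∎
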